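# Golden Tickets for Informed Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism is *not obviously manipulable* (NOM) if no lie improves a bidder's best or worst outcome. Willy Wonka mechanisms achieve this through a few special bid profiles, so they fail against a bidder who can rule those profiles out. We study *locally NOM* mechanisms, which must resist a bidder who knows all rival bids apart from an arbitrarily small doubt about the scale of one. Bids are rational and have unrestricted precision.

We turn deterministic approximation algorithms into deterministic, polynomial-time, locally NOM auctions. For binary allocation the welfare ratio is preserved exactly. For combinatorial auctions with explicitly represented subadditive or XOR bids it falls by a factor of at most three, and the same ratio holds for revenue against the optimal welfare without one bidder. If one bidder may be paid, this extends to all downward-closed problems in which favourite allocations are efficiently computable. For hiring teams of at most $k\ge2$ agents, the optimal worst-case frugality ratio of deterministic locally NOM mechanisms is $2\sqrt{k-1}$, whereas truthfulness requires $\Omega(k)$.

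## 1 Introduction

Strategyproofness limits the revenue of prior-free auctions, forces large overpayments in procurement, and rules out good approximation algorithms. Troyan and Morrill (2020) proposed a weaker requirement for agents who compare only the best and the worst consequences of each report. A mechanism is NOM if truth-telling is optimal in both comparisons.

Archbold, de Keijzer and Ventre (2024) showed how an auctioneer can exploit this. Their Willy Wonka auctions are pay-as-bid, except that each bid has a *golden ticket*, a profile of rival bids on which it wins for free. Each bid also has a *wooden spoon*, a profile on which it loses. Their guarantees depend on the structure of the feasible set, and for multiparameter bidders they need a maximal-in-range algorithm. They ask whether the dependence on structure can be avoided, and for efficient mechanisms in general settings.

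These auctions rely on two different limitations of a bidder: she reasons only about extremes, and she knows nothing about her rivals. Suppose that she values a digital good at 10 and knows that some rival bids below 1. Her golden ticket is then out of reach, and bidding 2 is better than bidding 10 in every case she considers possible. It is therefore unclear how much is gained from bounded rationality and how much from ignorance.

We keep the first limitation and almost remove the second. We require the NOM inequalities on every *segment* of rival profiles, along which one bid is rescaled over an arbitrarily short interval and the others are fixed. Shrinking the interval to a point would give strategyproofness. Much of the power of NOM turns out to survive, and for procurement we determine exactly how much.

**Related Work.** Archbold et al. (2023) characterise NOM implementability with payments. De Keijzer et al. (2025) apply golden tickets to budget-feasible procurement and describe NOM there through two thresholds per bidder. Our prices for binary allocation are local versions of these thresholds. Psomas and Verma (2022) give a black-box reduction to NOM in fair division. In all these papers a bidder considers every rival profile possible.

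Demoor et al. (2026) study NOM in housing markets where agents know the reports of their own group. Hartman et al. (2025) count the reports that an agent must know in order to manipulate without risk, a different criterion. Eliaz and Gonen (2026) obtain near-optimal multi-minded auctions under that criterion. For set-valued voting rules, comparing best and worst outcomes with the other reports known goes back to Duggan and Schwartz (2000).

We borrow three techniques. Bids have been used as a source of auxiliary bits by Aggarwal et al. (2005) and Hartman et al. (2025). The second-chance mechanisms of Nisan and Ronen (2007) let participants propose improvements to an algorithm's solution, with Groves-style payments. The closure operation in Section 3.1 is based on the monotonicity condition of Maskin (1999).

**Our Contribution.** A golden ticket only has to exist, and the mechanism never has to find it. The trailing digits of the bids can therefore spell out an allocation *together with a proof that it is good enough*, which the mechanism checks. The difficulty is that an allocation offered on one bidder's ticket creates new opportunities for the other bidders to lie. They then need tickets of their own, and so on. We design systems of proofs that are closed under this process.

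All our mechanisms are deterministic and individually rational, and their guarantees hold on every profile. The algorithms they start from are deterministic and run in polynomial time. Let $\mathcal B$ denote the smallest optimal welfare that remains when one bidder is removed.

> **Main Result 1 (informal).** For binary allocation, any $\alpha$-approximation algorithm for welfare yields an $\alpha$-approximate, polynomial-time, locally NOM auction. If the feasible set is downward closed, another such auction has welfare ratio $\frac{\alpha}{1+\alpha}$ and earns at least $\frac{\alpha}{1+\alpha}\mathcal B$ and at least $\alpha(\mathrm{OPT}-2\max_i b_i)$. Neither makes positive transfers.

> **Main Result 2 (informal).** For explicitly represented multiparameter bids, any $\alpha$-approximation algorithm yields a polynomial-time locally NOM auction with welfare at least $\rho\,\mathrm{OPT}$ and revenue at least $\rho\mathcal B$. Without positive transfers, $\rho=\alpha/3$ for subadditive combinatorial auctions and $\rho=\frac{\alpha}{1+\alpha}$ for XOR bids. If one bidder may be paid, the latter ratio holds for every downward-closed problem with efficiently computable favourite allocations.

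For monotone submodular bidders we obtain $\rho=1/6$ with value queries alone. By contrast, a truthful mechanism for a set $M$ of items needs exponentially many value queries to obtain even an $|M|^{-1/2+\varepsilon}$ fraction of the welfare (Dobzinski, 2011).

Reading digits does not make local NOM an empty requirement, as our last result shows.

> **Main Result 3 (informal).** Over monopoly-free set systems whose minimal feasible sets have at most $k\ge2$ agents, the optimal worst-case frugality ratio of deterministic, individually rational, locally NOM mechanisms is $2\sqrt{k-1}$. The benchmark is that of Karlin et al. (2005).

The corresponding ratio for truthful mechanisms is linear in $k$ (Archer and Tardos, 2007; Elkind et al., 2004).

## 2 Preliminaries

**General setup.** There are $n\ge2$ bidders and a finite set $\mathcal A$ of feasible allocations $A=(A_1,\dots,A_n)$. A type $t_i\in D_i$ assigns a rational value to each personal allocation, with $t_i(\emptyset)=0$. A mechanism maps a profile $b$ to an allocation $A$ and payments $p$, giving bidder $i$ utility $u_i(b;t_i)=t_i(A_i)-p_i$. It is *individually rational* if always $p_i\le b_i(A_i)$, and makes *no positive transfers* if always $p_i\ge0$. We write $x^+=\max\{x,0\}$.

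**Bidding languages.** The *size* of a bid is $m(b_i)=\max_x|b_i(x)|$. Sizes lie in $(0,h)$ for a fixed rational $h$. Each $D_i$ is closed under multiplication by positive rationals that keep the size below $h$. A bid is written as a multiplier and a description of a valuation, and rescaling changes only the multiplier. Allocations have encodings of polynomial length. We assume that bids can be evaluated, and membership in $D_i$ and $\mathcal A$ tested, in polynomial time.

**Incentive compatibility.** A mechanism is *NOM on* $I\subseteq D_{-i}$ if, for all $t_i,b_i\in D_i$, all $y\in I$ and all rational $\eta>0$, there are $y',y''\in I$ with

$$u_i(t_i,y';t_i)\ge u_i(b_i,y;t_i)-\eta, \tag{B}$$

$$u_i(b_i,y'';t_i)\le u_i(t_i,y;t_i)+\eta. \tag{W}$$

These say that lying improves neither the supremum nor the infimum of utility over $I$.

A *segment* for $i$ is a subset of $D_{-i}$ obtained by fixing all rival bids and multiplying one of them by every rational in an open interval with rational endpoints. A mechanism is *locally NOM* if it is NOM on every segment for every bidder. It is then NOM on every union of segments. In particular it is NOM in the usual sense, and in single-parameter settings it is NOM on every open box.

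**Tractability.** Polynomial running time alone would allow tickets to be placed on exponentially long bids, where exhaustive search is affordable. We exclude this. A locally NOM mechanism is *tractable* if it runs in polynomial time and $y',y''$ can always be chosen with length polynomial in the encodings of $I,y,t_i,b_i,\eta$. We call objects of polynomial length *short*.

In Section 3.1 some payments are limits of a bisection and may be irrational, like the critical values of a monotone algorithm. Computing such a payment means computing $\ell$ bits in time polynomial in $\ell$ and the input length.

**Tickets.** Let $\sigma(b)=\sum_jm(b_j)$. The profile $b$ *carries* a binary string $z$ if $\sigma(b)$ has a finite binary expansion whose fractional digits, read backwards from the last non-zero digit, begin with $1^{|z|+1}0z$. A profile carries at most one string, which can be read in polynomial time.

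**Lemma 1.** *For every bid $b_i$, segment $I$ and string $z$, there is $y\in I$ such that $(b_i,y)$ carries $z$. Its length is polynomial in the encodings of $b_i$, $I$ and $z$.*

*Proof.* Along $I$, the sum $\sigma$ takes every rational value in an open interval. This contains an interval $[a2^{-\ell},(a+1)2^{-\ell}]$ with $a$ an integer and $\ell$ polynomial. Append the reverse of $1^{|z|+1}0z$ to the $\ell$ fractional digits of $a2^{-\ell}$. ∎

## 3 Revenue Maximisation

For goods, values are non-negative. A *subprofile* $y$ lists the bids of some of the bidders. We write $\mathrm{SW}(A,y)$ for their welfare under $A$, $\mathrm{OPT}(y)$ for its maximum, and $\mu(y)$ for the largest size in $y$.

The set $\mathcal A$ is *downward closed* if replacing any $A_j$ by $\emptyset$ preserves feasibility. An *$\alpha$-approximation algorithm*, for rational $\alpha\in(0,1]$, is a deterministic polynomial-time map $f$ with

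$$V(y):=\mathrm{SW}(f(y),y)\ge\alpha\,\mathrm{OPT}(y).$$

In downward-closed settings it accepts every subprofile and gives nothing to absent bidders.

Our revenue benchmark is

$$\mathcal B(b)=\min_j\mathrm{OPT}(b_{-j}),$$

a variant of that of Micali and Valiant (2008). For one item it is the second-highest bid. Truthful auctions lose a logarithmic factor against it already for digital goods, by the standard equal-revenue argument (see Goldberg et al., 2006).

### 3.1 Binary allocation

Here an allocation is a set of winners, and a type is a rational number in $J=(0,h)$. Up to Theorem 1 we also allow $J=(-h,0)$, for use in Section 4. Losers pay nothing. We write $b(S)=\sum_{j\in S}b_j$.

A *rule* $G$ assigns to each profile a non-empty list of feasible sets, the first of which is denoted $f(b)$. It comes with rational *floors* $s_j=s_j(b_{-j})$ in the closure of $J$, such that for every bid $x<s_j$ some set in $G(x,b_{-j})$ omits $j$. The choice $s_j=\inf J$ always works.

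Write $r\preceq_S b$ if $r_j\le b_j$ for all $j\in S$ and $r_j\ge b_j$ for all $j\notin S$. The *closure* of $G$ is

$$\overline G(b)=\{S: S\in G(r)\text{ for some profile } r\preceq_S b\},$$

and we call such an $r$ a *witness*. If $S\in\overline G(b)$ and $b\preceq_Sb'$, then $S\in\overline G(b')$.

A price $p$ is *pivotal* for $j$ at $y\in D_{-j}$ if both of the following hold:

- for every bid $x>p$, some set in $\overline G(x,y)$ contains $j$;
- for every bid $x<p$, some set in $\overline G(x,y)$ omits $j$.

The *standard price* $d_j$ of a winner is $b_j$ if $b_j\le s_j$ or $j\notin f(b)$. Otherwise we repeatedly bisect $[s_j,b_j]$. The midpoint $x$ becomes the upper end if $j\in f(x,b_{-j})$, and the lower end if not. We let $d_j$ be the limit.

> **Mechanism 1** (binary allocation).
>
> 1. A ticket $(i,S,r)$ carried by $b$ is *valid* if $S\in G(r)$ and $r\preceq_S(r_i,b_{-i})$.
> 2. If there is a valid ticket and $r\preceq_Sb$, select $S$. Otherwise select $f(b)$.
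> 3. Each winner $j$ pays $d_j$, with one exception. If there is a valid ticket and its holder $i$ wins, she pays $\min\{d_i,r_i\}$ when $i\in S$, and $\max\{d_i,r_i\}$ when $i\notin S$.

**Lemma 2.** *Every winner $j$ pays a pivotal price $p_j\in[\inf J,b_j]$. For a short bid $x$ with $|x-p_j|\ge\eta/2$, the corresponding witness can be chosen short.*

*Proof.* The selected set lies in $\overline G(b)$, so it remains available when a winner raises her bid. Suppose $b_j\le s_j$ or $j\notin f(b)$. Then $j$ can be omitted at every lower bid, by the floor property or by the set $f(b)$. So $d_j=b_j$ is pivotal.

In the bisection case, every $x>d_j$ exceeds an upper end, at which $f$ selects $j$. Every $x<d_j$ is below a lower end, which is either $s_j$ or a bid at which $f$ omits $j$. If $|x-d_j|\ge\eta/2$, such an end appears within $O(1+\log^+(h/\eta))$ steps.

Consider now the holder of a valid ticket. If $i\in S$, then $r$ witnesses that she can win at every bid above $r_i$. Hence $\min\{d_i,r_i\}$ is pivotal. If $i\notin S$, then $r$ witnesses that she can lose at every bid below $r_i$. Hence $\max\{d_i,r_i\}$ is pivotal. In the latter case she wins only if $b_i>r_i$, so she pays at most $b_i$. ∎

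**Lemma 3 (Golden ticket for binary allocation).** *Mechanism 1 satisfies (B) on every segment, with $y'$ short.*

*Proof.* If the lie earns at most $\eta$ at $y$, take $y'=y$ and use individual rationality. Otherwise the lie wins at a pivotal price $p<t_i-\eta$. Choose a short $x\in[p+\eta/2,p+\eta]$. By Lemma 2 there are a set $S\ni i$ and a short $r\preceq_S(x,y)$ with $S\in G(r)$.

Starting from $y$, move the varying rival's bid upwards if she is in $S$, and downwards otherwise. The points of $I$ on this side of $y$ form a segment, on which the ticket $(i,S,r)$ is valid. By Lemma 1 it contains a short $y'$ such that $(t_i,y')$ carries this ticket. Since $r_i\le x<t_i$, bidder $i$ wins there and pays at most $r_i\le p+\eta$. ∎

**Lemma 4 (Wooden spoon for binary allocation).** *Mechanism 1 satisfies (W) on every segment, with $y''$ short.*

*Proof.* Let $q$ be the truthful payment at $y$ if $i$ wins, and let $q=t_i$ if she loses. Her truthful utility is $t_i-q\ge0$. If $q-\eta\le\inf J$, no outcome gives her more than $t_i-q+\eta$, and we take $y''=y$.

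Otherwise choose a short $x\in[q-\eta,q-\eta/2]$. Some $S\in\overline G(x,y)$ omits $i$ and has a short witness $r$. This follows from Lemma 2 if she wins, and we use the selected set if she loses. Note that $r_i\ge x$.

As in Lemma 3, there is a short $y''\in I$ such that $(b_i,y'')$ carries the valid ticket $(i,S,r)$. There she loses or pays at least $r_i\ge q-\eta$. ∎

**Theorem 1.** *Mechanism 1 is individually rational and locally NOM. It is tractable if $G$ and the floors are computable in polynomial time. It selects a set $S\in\overline G(b)$. Every winner $j$ pays at least $\min\{b_j,s_j\}$, except possibly one winner $g$, for whom $p_g\in D_g$ and $S\in\overline G(p_g,b_{-g})$.*

*Proof.* The first two statements follow from Lemmas 2–4. Standard prices are at least $\min\{b_j,s_j\}$. A winner pays less than her standard price only if she holds a valid ticket $(g,S,r)$ with $g\in S$ and pays $r_g<b_g$. Then $S$ is selected, and $r$ witnesses $S\in\overline G(r_g,b_{-g})$. ∎

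We call $g$ the *exceptional* winner.

**Theorem 2.** *Let $f$ be an $\alpha$-approximation algorithm for a binary goods auction, and let $\rho=\alpha/(1+\alpha)$. Each of the following is achieved by a tractable, individually rational, locally NOM auction without positive transfers.*

1. *For any feasible set, welfare at least $\alpha\,\mathrm{OPT}(b)$.*
2. *For any downward-closed feasible set, welfare at least $\rho\,\mathrm{OPT}(b)$ and revenue at least $\max\{\rho\mathcal B(b),\ \alpha(\mathrm{OPT}(b)-2\mu(b))\}$.*

*Proof.* For $\gamma\le1$, an inequality $b(S)\ge\gamma\,b(A)$ survives raising bids in $S$ and lowering bids outside $S$. Such inequalities therefore pass from $G$ to $\overline G$. The first part follows by taking $G(b)=\{f(b)\}$ and floors $0$.

For the second part, let $R^j=f(b_{-j})$. Let $G(b)$ consist of $f(b)$ followed by every $R^j$ with $b_j\le b(R^j)$, and take $s_j=\min\{h,b(R^j)\}$. Each listed $R^j$ satisfies

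$$\mathrm{OPT}(b)\le b_j+b(R^j)/\alpha\le b(R^j)/\rho.$$

Hence every $S\in\overline G(b)$ satisfies

$$b(S)\ge\rho\,\mathrm{OPT}(b)\qquad\text{and}\qquad b(S)\ge\alpha\,\mathrm{OPT}(b_{-j})\ \text{ for some }j. \tag{1}$$

Suppose that a non-exceptional winner $j$ pays less than her bid. Then she alone pays at least $s_j=b(R^j)\ge\alpha\,\mathrm{OPT}(b_{-j})$, which implies both revenue bounds.

Otherwise the revenue is $b'(S)$, where $b'$ is $b$ or $(p_g,b_{-g})$, and $S\in\overline G(b')$. Apply (1) at $b'$. The bounds follow from $\mathrm{OPT}(b')\ge\mathcal B(b)$ and $\mathrm{OPT}(b'_{-j})\ge\mathrm{OPT}(b)-2\mu(b)$. ∎

The benchmark $\mathcal B$ cannot be replaced by $\mathrm{OPT}$. Suppose that an individually rational, locally NOM auction always earns $\gamma\,\mathrm{OPT}$, with $0<\gamma\le1$. Take a bidder who can feasibly win, and the box in which all her rivals bid below $\gamma\varepsilon/n$. A bid of $\varepsilon$ must win there. By (B), the type $h/2$ pays at most $2\varepsilon$ somewhere in the box. The revenue at that profile is below $3\varepsilon$, a contradiction for small $\varepsilon$.

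### 3.2 General outcome spaces

We now assume that $\mathcal A$ is downward closed and that a bid's favourite personal allocation can be found in polynomial time. In a combinatorial auction the favourite is the set $M$ of all items. We treat three cases together, using a ratio $\rho$ and an operation $\langle\cdot\rangle$.

| Case | Setting | $\rho$ | $\langle x\rangle$ |
|---|---|---|---|
| (a) | Combinatorial auction, monotone subadditive bids | $\alpha/3$ | $x^+$ |
| (b) | Combinatorial auction, all XOR bids | $\alpha/(1+\alpha)$ | $x^+$ |
| (c) | Any problem meeting the assumptions | $\alpha/(1+\alpha)$ | $x$ |

An XOR bid lists bundles with values, and values a set by the best listed bundle it contains. In every case $\rho\le\alpha/(1+\alpha)$.

Tickets will carry proofs of upper bounds on the optimum. A *derivation* is a sequence of pairs $(y,K)$, each consisting of a subprofile and a number. It starts with (D1) and continues by the other steps.

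- **(D1)** Write $(y,V(y)/\alpha)$ for any subprofile $y$.
- **(D2)** Remove a bid and keep $K$.
- **(D3)** Rescale a bid and add the absolute change in its size to $K$.
- **(D4)** Add a bid $v$ for an absent bidder and add $m(v)$ to $K$.
- **(D5)** In case (b) only, add a bid $v$ for an absent bidder and replace $K$ by
$$\max_x\{v(x)+\min\{K,V_x/\alpha\}\}.$$
Here $x$ ranges over $\emptyset$ and the bundles listed by $v$. The number $V_x$ is the welfare that $f$ obtains from $y$ after deleting all listed bundles that meet $x$, and all bids that become zero.

Each step preserves $K\ge\mathrm{OPT}(y)$. For (D5), some optimum gives the new bidder one of the bundles $x$, and the others then obtain at most $\min\{K,V_x/\alpha\}$. A derivation can be checked in time polynomial in its length.

A ticket cannot be expected to contain the exact bids that carry it. So if a derivation ends at a coordinatewise rescaling of $y$, the mechanism appends the necessary steps (D3) itself. We call the resulting number a *bound for* $y$. Define the *target*

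$$T(y,K)=\max\{\rho K,\mu(y)\}.$$

Fix a profile $b$ and write $m_j=m(b_j)$. Let $E^j$ give bidder $j$ her reported favourite and everyone else nothing. Let $Z^j$ be the best of $f(b_{-j})$ and the allocations $E^\ell$ with $\ell\ne j$. Its welfare is

$$W_j=\max\{V(b_{-j}),\mu(b_{-j})\}.$$

The *standard price* of $j$ for an allocation $A$ is

$$q_j=b_j(A_j)-\big(m_j-\max\{W_j,\mathrm{SW}(A,b_{-j})\}\big)^+.$$

> **Mechanism 2** (general outcome spaces).
>
> 1. *Golden ticket.* Suppose $b$ carries a bidder $i$, a feasible $A$, and derivations of bounds $K'$ for $b$ and $K''$ for $b_{-i}$, such that $\mathrm{SW}(A,b)\ge T(b,K')$. Select $A$ and charge $i$
> $$\min\{q_i,\ \langle T(b_{-i},K'')-\mathrm{SW}(A,b_{-i})\rangle\}.$$
> 2. *Wooden spoon.* Otherwise read from $b$ a bidder $i$ and a feasible $R$ with $R_i=\emptyset$. If $b$ carries no such pair, use bidder 1 and the empty allocation. Replace $R$ by $Z^i$ if that has greater welfare, and let $\Omega=\mathrm{SW}(R,b)$. If $m_i\le\Omega$, select $R$ and charge $i$ nothing. If $m_i>\Omega$, select $E^i$ and charge her $\Omega$.
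> 3. In both cases every $j\ne i$ pays her standard price for the selected allocation.

**Lemma 5.** *The selected allocation $A$ satisfies $\mathrm{SW}(A,b)\ge T(b,K')$ for a bound $K'$ for $b$. For every $j$ there is a bound $K\le V(b_{-j})/\alpha$ for $b_{-j}$, with a short derivation, such that*

$$\langle T(b_{-j},K)-\mathrm{SW}(A,b_{-j})\rangle\ \le\ p_j\ \le\ b_j(A_j)-(m_j-\mathrm{OPT}(b_{-j}))^+. \tag{2}$$

*Moreover $p_j\ge0$, except possibly for the holder of a golden ticket in case (c).*

*Proof.* In step 1 the first statement is checked directly. In step 2 we have $\mathrm{SW}(A,b)\ge\max\{W_i,m_i\}\ge\mu(b)$. Steps (D1) and (D4) give a bound $K'\le W_i/\alpha+m_i$, so

$$\rho K'\le\rho(1+1/\alpha)\,\mathrm{SW}(A,b)\le\mathrm{SW}(A,b).$$

By (D2), $K'$ is also a bound for $b_{-j}$. Let $K$ be the least of $K'$, $V(b_{-j})/\alpha$ and, if $j$ holds a golden ticket, $K''$. Put $T=T(b_{-j},K)$ and $w=\mathrm{SW}(A,b_{-j})$. Then $T\le\mathrm{SW}(A,b)$ and $T\le W_j$.

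Standard prices and the price in step 2 have the form

$$p=b_j(A_j)-(m_j-\Omega)^+,\qquad \max\{W_j,w\}\le\Omega\le\mathrm{OPT}(b_{-j}). \tag{3}$$

This gives the upper bound in (2). If $m_j\le\Omega$, then $p=\mathrm{SW}(A,b)-w\ge(T-w)^+$. If $m_j>\Omega$, then $\mathrm{SW}(A,b)\ge m_j$ gives $p\ge\Omega-w\ge(T-w)^+$.

Finally, the golden price is the minimum of a standard price and a number that is at least $\langle T-w\rangle$. It therefore also satisfies (2). ∎

The left side of (2) acts as a menu of prices that a given lie cannot beat. The next lemma is the main step. It shows that the true type's best choice from this menu can itself be proved to meet the target.

**Lemma 6.** *Let $y\in D_{-i}$, let $K\le V(y)/\alpha$ be a bound for $y$, and put $T=T(y,K)$. Let $v\in D_i$ and suppose that*

$$U:=\max_{A\in\mathcal A}\{v(A_i)-\langle T-\mathrm{SW}(A,y)\rangle\}>0.$$

*Then there is a bound $K^*$ for $(v,y)$ with $\rho K^*<T+U$. Its derivation needs at most one more step than that of $K$.*

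*Proof.* **Case (a).** Write $T=\rho K+\delta$ with $\delta\ge0$. Then $V(y)\ge\alpha K=3(T-\delta)$. Divide the bidders into two groups by adding each in turn to the group with lower welfare under $f(y)$. The totals differ by at most $\mu(y)\le T$. Each group therefore has welfare at least

$$(V(y)-T)/2\ge T-3\delta/2.$$

For $\ell=1,2$, consider the allocation in which group $\ell$ keeps its bundles and $i$ receives the set $S_\ell$ of all other items. The definition of $U$ gives $v(S_\ell)\le U+3\delta/2$. The groups hold disjoint items, so $S_1\cup S_2=M$. Subadditivity gives $m(v)\le2U+3\delta$.

Take $K^*=K+m(v)$ from (D4). Since $\rho\le1/3$,

$$\rho K^*\le T-\delta+(2U+3\delta)/3<T+U.$$

**Case (b).** Take $K^*$ from (D5). For each $x$ in that step, giving $x$ to $i$ is compatible with welfare $V_x$ for the others. Hence $v(x)\le U+(T-V_x)^+$.

If $V_x\ge T$, then $\rho(v(x)+K)\le\rho U+T$. If $V_x<T$, then

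$$\rho(v(x)+V_x/\alpha)\le\rho\big(U+T+(1/\alpha-1)V_x\big)\le\rho U+\rho T/\alpha\le\rho U+T.$$

Thus $\rho K^*\le\rho U+T<T+U$.

**Case (c).** Here $T+U=\mathrm{OPT}(v,y)$. Take $K^*=V(v,y)/\alpha$ from (D1), and use $\rho<\alpha$. ∎

**Lemma 7 (Golden ticket for general outcome spaces).** *Mechanism 2 satisfies (B) on every segment, with $y'$ short.*

*Proof.* Apply Lemma 5 to bidder $i$ at $(b_i,y)$ to obtain $K$. Define $T$ and $U$ as in Lemma 6, with $v=t_i$. By (2) the lie earns at most $U$. If $U\le0$, take $y'=y$.

Otherwise let $A$ attain $U$, choosing the allocation $E^i$ for the bid $t_i$ if it is a maximiser. Since $\langle x\rangle\ge x$, Lemma 6 gives

$$\mathrm{SW}(A,(t_i,y))\ge T+U>\max\{\rho K^*,\mu(y)\}.$$

If $A=E^i$, its welfare equals $m(t_i)$ on the whole segment. If not, then $U>m(t_i)-T$, so the welfare of $A$ at $y$ strictly exceeds $m(t_i)$.

Form a golden ticket from $i$, $A$ and the derivations of $K^*$ and $K$. Changing the size of the varying bid by $\Delta$ changes every quantity in the test of step 1 by at most $|\Delta|$. The strict inequalities above are between short rationals. The ticket therefore passes the test on a segment around $y$ with short endpoints.

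On that segment the ticket gives $i$ utility at least $U-2|\Delta|$. Shrink the segment so that it lies in $I$ and $|\Delta|\le\eta/2$. Lemma 1 now supplies $y'$. ∎

**Lemma 8 (Wooden spoon for general outcome spaces).** *Mechanism 2 satisfies (W) on every segment, with $y''$ short.*

*Proof.* By (2), the truthful utility at $y$ is at least $(m(t_i)-\mathrm{OPT}(y))^+$. Let $R$ be optimal for $y$, with $R_i=\emptyset$. By Lemma 1 there is a short $y''\in I$ such that $(b_i,y'')$ carries the spoon $(i,R)$ and $\mathrm{SW}(R,y'')\ge\mathrm{OPT}(y)-\eta$.

At that profile $i$ either receives nothing and pays nothing, or pays at least $\mathrm{OPT}(y)-\eta$. Her utility is at most $(m(t_i)-\mathrm{OPT}(y))^++\eta$. ∎

**Theorem 3.** *Let $\mathcal A$ be downward closed, let favourite allocations be computable in polynomial time, and let $f$ be an $\alpha$-approximation algorithm. Then Mechanism 2 is tractable, individually rational and locally NOM. With $\rho$ as in the table, its welfare is at least $\rho\,\mathrm{OPT}(b)$ and its revenue is at least $\rho\mathcal B(b)$. It makes no positive transfers in cases (a) and (b), and pays at most one bidder in case (c).*

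*Proof.* Lemmas 5, 7 and 8 give everything except the revenue bound. If all bidders other than some $j$ pay their bids, then by (2) the revenue is

$$p_j+\mathrm{SW}(A,b_{-j})\ge T(b_{-j},K)\ge\rho\,\mathrm{OPT}(b_{-j}).$$

A price of the form (3) is below the bid only if $m_j>W_j\ge\mu(b_{-j})$, which holds for at most one bidder. So in the remaining case exactly two bidders pay less than their bids: such a bidder $j$, and a golden ticket holder $i\ne j$. By (2) and (3) the revenue is

$$p_i+\mathrm{SW}(A,b_{-i})-(m_j-\Omega)\ \ge\ \mu(b_{-i})-m_j+\Omega\ \ge\ W_j\ \ge\ \alpha\,\mathrm{OPT}(b_{-j}).\qquad∎$$

Derivations contain descriptions of bids. For submodular bidders we can avoid this.

**Corollary 1.** *For monotone submodular bids accessed by value queries, the conclusions of Theorem 3 hold with $\rho=1/6$ and no positive transfers.*

*Proof.* Let $f$ be the greedy algorithm of Lehmann et al. (2006), which gives each item in turn to a bidder of greatest marginal value. Replace a derivation for $y$ by a list of bundles $(S_j)$, with bound

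$$K=\sum_j y_j(S_j)+\sum_{e\in M}\max_j\big(y_j(S_j\cup\{e\})-y_j(S_j)\big).$$

Monotonicity and submodularity give $K\ge\mathrm{OPT}(y)$. The four steps used in case (a) have the following counterparts.

- The greedy bundles give $K\le2V(y)$, because marginal values only decrease.
- Removing a bidder does not increase $K$.
- Changing a size by $\Delta$ through rescaling changes $K$ by at most $(|M|+1)|\Delta|$.
- Adding a bid $v$ with bundle $M$ adds $m(v)$.

The proof of case (a) thus applies with $\alpha=1/2$, after shrinking the segment in Lemma 7 by a further factor of $|M|+1$. ∎

## 4 Frugal Procurement

Each agent now has a rational cost $c_j\in(0,h)$, and a feasible set of agents must be hired. The set system is *monopoly-free*: for every $j$, some feasible set omits $j$. Let $C_{-j}(c)$ be the least cost of such a set, and let

$$\mathcal X(c)=\max_jC_{-j}(c).$$

A mechanism is *$\varphi$-frugal* if it always pays at most $\varphi\,\mathcal X(c)$ in total.

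Both bounds below also hold for the benchmark $\nu$ of Karlin et al. (2005). This is the least total of bids $x_j\ge c_j$ on a cheapest set $S$, subject to $x(S\setminus A)\le c(A\setminus S)$ for all feasible $A$. For each $j\in S$, equality is required for some $A$ omitting $j$. These equalities give $\nu\ge\mathcal X$. For two disjoint teams, both benchmarks equal the cost of the dearer team.

The mechanism sometimes hires a slightly worse team. This makes fewer agents sure to win, and so reduces what they must be paid. It also makes golden tickets more expensive.

**Theorem 4.** *Consider a monopoly-free set system whose minimal feasible sets have at most $k$ agents, and let $\lambda\ge1$ be rational. There is an individually rational, locally NOM mechanism that $\lambda$-approximates the social cost and is $\big(\lambda+\frac{k-1}{\lambda}\big)$-frugal. It is tractable if a cheapest feasible set, and a cheapest one omitting any given agent, can be found in polynomial time.*

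*Proof.* Apply Theorem 1 to the types $-c_j$. Let $R^j$ be a cheapest feasible set omitting $j$. Let $G(c)$ consist of a cheapest feasible set, followed by every $R^j$ with $c(R^j)\le\lambda c_j$. Take the floors $s_j=-\min\{h,C_{-j}/\lambda\}$. Costs are positive, so all listed sets are minimal and have at most $k$ agents.

Every $S\in G(c)$ satisfies

$$c(S\setminus A)\le\lambda\,c(A\setminus S)\quad\text{for all feasible }A. \tag{4}$$

(Such solutions are called *certified* by Makarychev and Makarychev (2020).) For the cheapest set, and for $S=R^j$ with $j\notin A$, this follows from optimality. For $S=R^j$ with $j\in A$, it follows from $c(R^j)\le\lambda c_j$.

Condition (4) survives lowering costs in $S$ and raising costs outside $S$, so it holds on $\overline G$. It implies $c(S)\le\lambda c(A)$, which proves the approximation guarantee.

Each non-exceptional winner $j$ is paid at most $\max\{c_j,\mathcal X/\lambda\}$. There are three cases.

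- An exceptional winner $g$ is paid $x$. Then (4) at $(x,c_{-g})$ gives $x+c(S\setminus\{g\})\le\lambda C_{-g}\le\lambda\mathcal X$. The other winners receive at most $(k-1)\mathcal X/\lambda$ above their costs.
- There is no exceptional winner, and some winner is paid exactly her cost. The same bound follows from $c(S)\le\lambda\mathcal X$.
- Otherwise every winner receives at most $\mathcal X/\lambda$, and $k/\lambda\le\lambda+(k-1)/\lambda$. ∎

This trade-off is the best possible, regardless of running time.

**Theorem 5.** *Let there be two disjoint teams of $k\ge2$ agents, a set being feasible if it contains a team. Suppose a deterministic, individually rational mechanism is $\varphi$-frugal and NOM on every open box. Then $\varphi\ge2\sqrt{k-1}$. If it also $\lambda$-approximates the social cost, with $1\le\lambda\le\sqrt{k-1}$, then $\varphi\ge\lambda+(k-1)/\lambda$.*

*Proof.* Let $i,j$ be in opposite teams and let $x,w\in(0,h)$ be rational. Say that $(i,x)$ *beats* $(j,w)$ if, for every $\varepsilon>0$, agent $i$ is hired at some profile with

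$$|c_i-x|<\varepsilon,\qquad |c_j-w|<\varepsilon,\qquad\text{all other costs below }\varepsilon.$$

Let $\Gamma$ be the supremum of $x/w$ over all such pairs. One of $i$ and $j$ is always hired, so one of $(i,x)$ and $(j,x)$ beats the other. Thus $\Gamma\ge1$. If the mechanism is $\lambda$-approximate, then $x-\varepsilon\le\lambda(w+k\varepsilon)$ for every such pair and every $\varepsilon$, so $\Gamma\le\lambda$.

*Best cases force one large payment.* Suppose $(i,x)$ beats $(j,w)$, and take a small $\varepsilon$. Give $i$ a true cost below $\varepsilon$. Consider her box in which $|c_j-w|<\varepsilon$ and all other rivals have cost below $\varepsilon$. Some lie near $x$ earns her more than $x-2\varepsilon$ somewhere in this box.

By (B) there is a truthful profile $c^\varepsilon$ in the box at which she is paid more than $x-2\varepsilon$. All payments to agents are non-negative, and $\mathcal X(c^\varepsilon)\le w+k\varepsilon$. Letting $\varepsilon\to0$ gives $x/w\le\varphi$. So $\Gamma$ is finite.

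*Worst cases force $k-1$ further payments at the same profile.* Fix a rational $0<x'<w/\Gamma$ and a teammate $\ell$ of $i$. Since $w/x'>\Gamma$, the pair $(j,w)$ does not beat $(\ell,x')$.

Consider the box for $\ell$ in which $|c_j-w|<\varepsilon$ and all her other rivals have cost below $\varepsilon$. For small $\varepsilon$, agent $j$ is hired nowhere in this box when $\ell$ bids $x'$. So $\ell$'s whole team is hired, and $\ell$ is paid at least $x'$.

Her true cost in $c^\varepsilon$ is below $\varepsilon$, and $c^\varepsilon_{-\ell}$ lies in the box. By (W) she is paid at least $x'-\varepsilon$ at $c^\varepsilon$.

Adding the payments to $i$ and her $k-1$ teammates gives

$$x-2\varepsilon+(k-1)(x'-\varepsilon)\le\varphi\,(w+k\varepsilon).$$

Let $\varepsilon\to0$, then let $x'\to w/\Gamma$, and finally take the supremum of $x/w$. We obtain

$$\varphi\ge\Gamma+\frac{k-1}{\Gamma}\ge2\sqrt{k-1}.$$

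The middle expression decreases on $[1,\sqrt{k-1}]$, which gives the last statement. ∎

Letting $\lambda\to\sqrt{k-1}$ in Theorem 4 shows that the infimum of the achievable worst-case frugality ratios is exactly $2\sqrt{k-1}$.

## 5 Conclusion

Golden tickets do not need ignorant bidders. If agents compare only extremes, an arbitrarily small doubt about one rival suffices for welfare, revenue and frugality guarantees that truthful mechanisms cannot meet. Information still has a cost: the revenue benchmark must discount one bidder, and the frugality ratio grows with the square root of the team size.

Our mechanisms are discontinuous and read many digits of the bids. They show what the solution concept permits and are not practical proposals. What can be achieved by continuous mechanisms, or on a fixed finite grid of bids? We also leave open the best constants in Theorems 2 and 3, whether tractable mechanisms can avoid the positive transfer in case (c), and whether Theorem 4 extends to approximation algorithms for the social cost.
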